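# The Convergence Rate and Attainable Tolerance of Floating Point SMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theory of SMO assumes exact arithmetic. We analyze SMO as it is executed, with a recursively updated gradient, unit roundoff $u$ and kernel errors of size $\nu$, assuming no overflow or underflow. The kernel matrix is any positive semidefinite one with diagonal at most 1. We treat the maximal violating pair rule and, for distinct patterns, the second order rule. Let $V$ be one plus the optimal primal value. On a fixed sample of size $N$, SMO reaches tolerance $\epsilon$ in $O(V+\log(1/\epsilon))$ iterations, with constants independent of the penalty $C$, provided $u$ and $\nu$ are small enough. For fixed $C$, it suffices that $\epsilon$ exceed a constant times $\nu+u\log(1/u)$. Uniformly over all kernel matrices, the maximal violating pair rule stops with a correct answer if $\epsilon$ exceeds an absolute constant times $V(\nu+N\sqrt u)$. The square root is necessary: in every binary precision of at least 24 bits there are 14 linearly separable patterns, with bounded $V$ and $\nu=0$, on which both rules cycle forever if $\epsilon\le\sqrt u/3$ and ties go to the first index. For finite $C$, two simple changes to SMO lower the threshold to order $u$.

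## I. INTRODUCTION

Consider a sample $S=\{(X_i,y_i): i=1,\dots,N\}$ in which both labels $y_i=\pm1$ occur, and a penalty $0<C\le\infty$. An SVM is usually trained by minimizing the dual function

$$\mathcal D(\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}-\sum_i\alpha_i \tag{1}$$

under the constraints $0\le\alpha_i\le C$ and $\sum\alpha_iy_i=0$. The value $C=\infty$ gives the hard-margin problem, for which we assume that $S$ is linearly separable. The kernel matrix $K_{ij}=X_i\cdot X_j$ may be singular. We scale it so that $K_{ii}\le1$, and write $\mathcal D^*$ for the minimum of (1) and $V=1+|\mathcal D^*|$. Thus $V\le1+NC$, and for a separable sample $V$ is bounded independently of $C$.

The standard solver is Platt's SMO [1], with either the maximal violating pair [2] or the second order selection [3] of LIBSVM [4]. It stops when the Karush–Kuhn–Tucker (KKT) gap falls below a tolerance $\epsilon$. Termination was established in [5], [6], asymptotic convergence in [7], [8], and a linear rate for nondegenerate problems with positive definite $K$ in [9].

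The work closest to ours is that of López and Dorronsoro [10]. For the hard-margin problem and any $K$, they proved that the dual values, weights, multipliers and gaps converge linearly, and they left the soft-margin case open. Linear rates for singular $K$ are known for other selection schemes [11]–[13] and for cyclic coordinate descent [14], [15], and polynomial bounds are known for rate certifying pairs [16]. As explained in [13], the obstacle for the usual rules is that clipped iterations may make arbitrarily little progress.

These results all concern exact arithmetic, and the proof in [10] shows why this matters. One half of it requires the selected patterns to lie exactly on the supporting hyperplanes, a configuration that the slightest perturbation may destroy when $K$ is singular. The other half excludes cycles of clipped iterations because $\mathcal D$ strictly decreases, by amounts that may be far below the rounding level. As far as we know, it has not been shown that the algorithm which computers actually run ever stops. We prove three things about it.

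First, linear convergence survives rounding, for hard and soft margins alike. On a fixed sample SMO takes $O(V+\log(1/\epsilon))$ iterations, as long as $\epsilon$ dominates the errors accumulated over that many steps. In exact arithmetic this answers the question of [10] with a rate independent of $C$. The penalty only adds to the length of an initial stage, whose order we show to be optimal for distinct patterns.

Second, over all kernel matrices with $N$ and $V$ bounded, the smallest safe tolerance for the maximal violating pair has exact order $\sqrt u$. The lower bound is an explicit infinite loop in IEEE arithmetic, which also traps the second order rule. It occurs at $\epsilon=10^{-4}$ in single precision and at $\epsilon=10^{-9}$ in double precision.

Third, for finite $C$ the threshold can be lowered to order $u$ without raising the precision.

Several of our tools have precedents. Hoffman's bound [17] underlies the error bound analyses in [11], [14]. Our count of clipped iterations is a quantitative relative of Lin's argument in [7]. That the iteration count grows at least linearly with $C$ on nonseparable data goes back to Kao et al. [18]. The drift of recursively updated residuals, and its correction by recomputation, are well studied for linear systems [19], [20].

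Section II describes floating point SMO and collects some preliminary facts. The convergence rates are in Section III, the infinite loop and its remedy in Section IV, and a brief discussion in Section V.

## II. THE SMO ALGORITHM AND ITS ROUNDING ERRORS

We work with $\beta_i=y_i\alpha_i\in[l_i,r_i]$, where $[l_i,r_i]$ is $[0,C]$ if $y_i=1$ and $[-C,0]$ otherwise. Then $W=\sum\beta_iX_i$ and $\mathcal D=\frac12\|W\|^2-y\cdot\beta$. The gradient is $G(\beta)=K\beta-y$, and the equality constraint is $\sum\beta_i=0$.

SMO stores $\beta$ and a vector $g$ that stands for $G(\beta)$. It starts from $\beta=0$ and $g=-y$. With $I_U=\{i:\beta_i>l_i\}$ and $I_L=\{i:\beta_i<r_i\}$, the KKT gap is

$$\Delta=\max_{i\in I_U}g_i-\min_{i\in I_L}g_i, \tag{2}$$

or $-\infty$ if one of the sets is empty. The *true gap* of $\beta$ is (2) evaluated at $g=G(\beta)$. A feasible $\beta$ is optimal if and only if its true gap is at most 0.

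An iteration selects $U\in I_U$ and $L\in I_L$ with violation $\Gamma=g_U-g_L>0$. It computes

$$k_i=K_{iL}-K_{iU},\qquad q=k_L-k_U,\qquad \mu=\min\{\Gamma/q,\ \beta_U-l_U,\ r_L-\beta_L\}, \tag{3}$$

reading $\Gamma/q$ as $\infty$ if $q\le0$, and updates

$$\beta_U\leftarrow\beta_U-\mu,\qquad\beta_L\leftarrow\beta_L+\mu,\qquad g_i\leftarrow g_i+\mu k_i. \tag{4}$$

*Floating point SMO* performs (2)–(4) in binary arithmetic with $p$ significant bits, rounding every operation to nearest. We put $u=2^{-p}$ and assume that there is no overflow or underflow. The algorithm reads a stored matrix $\hat K$ with $|\hat K_{ij}-K_{ij}|\le\nu$, which need not be positive semidefinite. Both $\epsilon$ and $C$, if finite, are machine numbers. When $\mu$ equals the second or third term of the minimum, the corresponding multiplier is set exactly to its bound. Since rounding is monotone, $\beta$ never leaves the box. The algorithm stops when the computed gap is at most $\epsilon$.

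From now on $q=\|X_L-X_U\|^2\le4$ is the exact value and $\hat q$ is the computed one. For $\nu\le1$ they differ by $O(\nu+u)$.

A selection rule *has constant* $\theta\in(0,1]$ if it always ensures $\Gamma\ge\theta\Delta$. The maximal violating pair attains both extrema in (2), so it has $\theta=1$. The second order rule takes the same $L$ and maximizes $\Gamma^2/\hat q$ over $U$. Let $d=\min_{i\ne j}\|X_i-X_j\|$. If $d>0$ and $\nu+u$ is below a small multiple of $d^2$, the ratio of any two values of $\hat q$ is at least $d^2/8$. The second order rule then has constant $\theta=d/3$ (compare [3]).

Our analysis uses only a few properties of the computed sequence $(\beta^t,g^t)$. We compare it with its *shadow*

$$\tilde\beta^t=\sum_{s<t}\mu^s(e_{L^s}-e_{U^s}),\qquad\tilde G^t=G(\tilde\beta^t),$$

where the $e_i$ are the coordinate vectors. The shadow satisfies the equality constraint exactly, although it may leave the box.

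We call an iteration *clipped* if $\beta_U$ lands on $l_U$ or $\beta_L$ lands on $r_L$, with both happening if either multiplier has crossed its whole interval. In exact and in floating point SMO, an iteration is clipped whenever $\mu$ equals one of the last two terms in (3). Indeed, neither term exceeds $C$, so if $\mu=C$ then $\mu$ equals both.

**Definition.** Consider $T$ iterations from $(0,-y)$ that keep $\beta$ in the box, select pairs with $\Gamma^t\ge\theta\Delta^t>0$, have steps $\mu^t\ge0$, and change only the two selected multipliers. They form an *accurate run* if, for some $0\le E\le1/64$,

- (A1) $\|\beta^t-\tilde\beta^t\|_1\le E$ for $t\le T$;
- (A2) $\|g^t-\tilde G^t\|_\infty\le E$ for $t\le T$;
- (A3) for $t<T$ we have $\mu^tq^t\le\frac54\Gamma^t$, and iteration $t$ is clipped or has $\mu^t\ge\Gamma^t/8$;
- (A4) $\theta\Delta^t\ge128E$ for $t<T$.

Exact SMO yields accurate runs with $E=0$.

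**Proposition 1:** In an accurate run,

$$\mathcal D(\tilde\beta^{t+1})\le\mathcal D(\tilde\beta^t)-\tfrac14\theta\mu^t\Delta^t\quad(t<T), \tag{5}$$

$$\|\beta^t\|_1\le8V,\qquad\|\tilde\beta^t\|_1\le8V\quad(t\le T). \tag{6}$$

Condition (A2) at $t=T$ is not needed for this.

**Proof.** The change in $\mathcal D$ is

$$-\mu(\tilde G_U-\tilde G_L)+\tfrac12\mu^2q\le-\mu(\Gamma-2E)+\tfrac58\mu\Gamma\le-\tfrac14\mu\Gamma,$$

which gives (5). In particular, $\mathcal D(\tilde\beta^t)\le0$.

Since $|\sum_i\beta_i^t|\le E$, scaling down the multipliers of one class gives a feasible $\bar\beta$ with $\|\bar\beta-\beta^t\|_1\le E$. Put $B=\|\bar\beta\|_1=y\cdot\bar\beta$. The weight vectors of $\tilde\beta^t$ and $\bar\beta$ satisfy $\|\tilde W\|^2\le2B+4E$ and $\|\bar W-\tilde W\|\le2E$. Hence $\|\bar W\|^2\le4B+8E+8E^2$, and

$$\mathcal D^*\le\mathcal D(\bar\beta/4)\le-B/8+(E+E^2)/4.$$

Both norms in (6) are therefore at most $B+2E\le8|\mathcal D^*|+6E$. ∎

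The next fact supplies two constants that depend on the sample but not on $C$.

**Proposition 2:** There are $\tau\in(0,1]$ and $H\ge1$, depending only on $S$, with the following property. Let $I,J$ be index sets, let $0\le\delta\le\tau$, and suppose that

$$W\cdot X_i+b-y_i\le\delta\ \ (i\in I),\qquad W\cdot X_i+b-y_i\ge-\delta\ \ (i\in J). \tag{7}$$

Then some $(W+w,b+b')$ with $\|w\|+|b'|\le H\delta$ satisfies (7) with $\delta=0$.

**Proof.** We may work in the span of the patterns. There are finitely many pairs $(I,J)$. If the system of a pair is unsolvable for $\delta=0$, the least $\delta$ that makes it solvable is the value of a linear program, and so is positive. Take $\tau$ below all these values.

For the other pairs we use Hoffman's theorem [17]: the distance from a point to the solution set of a solvable finite system of linear inequalities is at most a constant times its largest violation. ∎

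## III. CONVERGENCE RATE

A *phase* is a block of consecutive iterations whose gaps all exceed $\delta/2$, where $\delta$ is the gap of the first one. Its *length* $\ell$ is the sum of its steps $\mu^t$. Everything in this section follows from two results, which take the place of the angle bound and the shuffling bound of [10].

**Theorem 1:** A phase of an accurate run has $\theta\ell\le257V$. If $\delta\le\tau$, it also has $\theta\ell\le9H^2\delta$. If moreover $E=0$, then $\mathcal D-\mathcal D^*\le H^2\delta^2/2$ and $\Delta\le\delta+4\ell$ throughout the phase.

**Theorem 2:** In an accurate run, any $2N^2$ consecutive iterations satisfy $\sum\mu^t\ge\frac\theta8\min\Delta^t$.

We postpone their proofs and first draw the consequences. For $0<\epsilon\le1$ define

$$T(\epsilon)=\frac{N^2}{\theta^2}\min\Big\{\frac{2\cdot10^4\,V}{\epsilon},\ \ \frac{2\cdot10^4\,V}{\tau}+290H^2\log_2\frac4\epsilon\Big\}. \tag{8}$$

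**Theorem 3:** An accurate run whose iterations all have $\Delta^t>\epsilon$ has at most $T(\epsilon)$ iterations.

**Proof.** By Theorem 2, a phase with $P$ iterations has $\ell\ge\lfloor P/(2N^2)\rfloor\theta\delta/16$. Thus $P\le2N^2(1+16\ell/(\theta\delta))$, and Theorem 1 gives

$$P\le\frac{10^4N^2V}{\theta^2\delta}\ \text{ if }\delta\le2,\qquad P\le Q:=\frac{290N^2H^2}{\theta^2}\ \text{ if }\delta\le\tau. \tag{9}$$

Split the run into successive maximal phases. Their initial gaps satisfy $\delta_0=2$, $\delta_{j+1}\le\delta_j/2$ and $\delta_j>\epsilon$. So there are at most $\log_2(4/\epsilon)$ phases, and $\sum1/\delta_j\le2/\epsilon$. The same sum restricted to $\delta_j>\tau$ is at most $2/\tau$. Adding up (9) gives both bounds in (8). ∎

We apply this first in exact arithmetic. A sequence that reaches an optimum is continued as a constant.

**Theorem 4:** Let exact SMO use a rule with constant $\theta$, for any $K$ and $C$. The multipliers converge to a dual optimum $\alpha^o$, and there is a $t_0\le2\cdot10^4N^2V/(\theta^2\tau)$ such that, for every integer $j\ge0$ and all $t\ge t_0+jQ$,

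$$\|W^t-W^*\|^2\le2(\mathcal D^t-\mathcal D^*)\le H^24^{-j},\qquad\max\{\Delta^t,\|\alpha^t-\alpha^o\|_1\}\le\frac{37H^2}{\theta}2^{-j}.$$

Conversely, whatever violating pairs are selected, exact SMO needs at least $d^2|\mathcal D^*|/16$ iterations to reach a gap of at most $1/8$.

**Proof.** Let $t_0$ be the first time with gap at most $\tau$, which Theorem 3 bounds as stated. Split the later iterations into maximal phases numbered from 0. Phase $j$ starts with a gap of at most $2^{-j}$ and has at most $Q$ iterations.

Theorem 1 gives the bounds on $\mathcal D^t$ and $\Delta^t$. It also shows that the steps from phase $j$ onwards add up to at most $18H^22^{-j}/\theta$. So $\alpha^t$ converges at the stated rate, and its limit is optimal. The inequality for $W^t$ follows by expanding $\mathcal D$ around an optimum.

For the converse, suppose that the gap is at most $1/8$ after $T$ iterations. A feasible $\beta$ with $\mathcal D(\beta)\le0$ satisfies $\mathcal D^*\le\mathcal D(\beta/2)\le-\|\beta\|_1/4$. By convexity and (2),

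$$\mathcal D^T-\mathcal D^*\le\tfrac1{16}\|\beta^T-\beta^*\|_1\le|\mathcal D^*|/2.$$

Let $\sum'$ range over the iterations whose two patterns have different labels. Each exact step gains at least $\mu^2q/2$, so $|\mathcal D^T|\ge\frac12d^2\sum'\mu^2$. On the other hand,

$$|\mathcal D^T|\le\textstyle\sum_i\alpha_i^T\le2\sum'\mu\le2\big(T\sum'\mu^2\big)^{1/2}.$$

Together these give $8T\ge d^2|\mathcal D^T|\ge d^2|\mathcal D^*|/2$. ∎

Notice that $Q$ does not depend on $C$. For a nonseparable sample of distinct patterns, $|\mathcal D^*|$ is of order $C$. A fixed small gap then costs $\Theta(C)$ iterations as $C\to\infty$, while further digits are gained at a rate independent of $C$.

We come now to floating point arithmetic. An output $\beta$ is called *$\epsilon$-correct* if it lies in the box, has $|\sum\beta_i|\le\epsilon$, and has true gap at most $2\epsilon$ for the exact matrix $K$.

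**Theorem 5:** There is an absolute constant $c>0$ with the following property. If $0<\epsilon\le1$ and

$$V\big(\nu+u\,T(\epsilon)\big)\le c\,\theta\epsilon, \tag{10}$$

then floating point SMO, with any rule of constant $\theta$, stops within $T(\epsilon)$ iterations and its output is $\epsilon$-correct.

**Proof.** Put $E=\theta\epsilon/128$. All constants in $O(\cdot)$ are absolute, and $c$ is taken small compared with them. Since $T(\epsilon)\ge V$, condition (10) bounds both $V(\nu+u)$ and $uV^2$ by $c\theta\epsilon$.

Suppose that the first $t$ iterations form an accurate run with gaps above $\epsilon$, and that the algorithm does not stop at time $t$. We show that iteration $t$ extends the run. Rounding is monotone, so $\Delta^t>\epsilon$, which gives (A4) and $\Gamma>\theta\epsilon$. Theorem 3 gives $t\le T(\epsilon)$. By (6), all earlier steps are at most $8V$, and all entries of $g$ so far are at most $10V$ in absolute value.

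We first check (A3). If the iteration is not clipped, $\mu$ is the computed quotient, so $\mu\ge(1-u)^2\Gamma/5\ge\Gamma/8$. In every case $\mu\hat q\le(1+u)^2\Gamma$. There are two possibilities.

1) If $y_U=1$, $y_L=-1$ or $C\le8V$, one of the last two terms in (3) gives $\mu\le8V$. Then $\mu q\le(1+u)^2\Gamma+O(V(\nu+u))\le\frac54\Gamma$.

2) Otherwise $V(e_L-e_U)$ is feasible. Hence $-V<qV^2/2-2V$, that is, $q>2/V$. It follows that $q\le\frac98\hat q$, and again $\mu q\le\frac54\Gamma$. Since $\Gamma\le20V$, we also have $\mu\le13V^2$.

An iteration with step $\mu$ commits an error $O(u(V+\mu))$ in each of $\beta_U$ and $\beta_L$, including when one is set to its bound. It commits an error of the same order in each $g_i$, relative to the exact update with $\hat K$. Summing over the iterations,

$$\|\beta^{t+1}-\tilde\beta^{t+1}\|_1+\|g^{t+1}-(\hat K\tilde\beta^{t+1}-y)\|_\infty=O\big(u(tV+V^2)\big)\le E/2.$$

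This proves (A1). Proposition 1 now gives $\|\tilde\beta^{t+1}\|_1\le8V$. Therefore $\|(\hat K-K)\tilde\beta^{t+1}\|_\infty\le8\nu V\le E/2$, which proves (A2).

By induction and Theorem 3, the algorithm stops within $T(\epsilon)$ iterations. At that time $|\sum\beta_i|\le E$ and $\|g-G(\beta)\|_\infty\le2E$. The true gap is thus at most $\epsilon/(1-u)+4E\le2\epsilon$. ∎

The two terms in (8) give two readings of (10). For a fixed sample, penalty and $\theta$, the second term gives $O(1+\log(1/\epsilon))$ iterations for every $\epsilon$ above a constant multiple of $\nu+u\log(1/u)$. The first term does not involve the conditioning of $K$. For the maximal violating pair it gives the sufficient condition

$$\epsilon\ge c'\,V\big(\nu+N\sqrt u\big), \tag{11}$$

with $c'$ absolute.

It remains to prove the two key results.

**Proof of Theorem 2.** Let $s$ be the first of the iterations and $\delta$ their least gap, and suppose that $\sum\mu^t<\theta\delta/8$. By (A3), all of them are clipped.

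Within the block, any difference $g_i-g_j$ departs from its value at time $s$ by at most $4\sum\mu^t+4E<\theta\delta$. Since $\Gamma^t\ge\theta\delta$, every selected pair has $g^s_U>g^s_L$. Give the indices ranks $\pi(i)\in\{1,\dots,N\}$ in increasing order of $g_i^s$. Then $\pi(U)>\pi(L)$ in every iteration of the block. Consider

$$\Phi=\sum_{i\in I_U}\pi(i)+\sum_{i\in I_L}\big(N+1-\pi(i)\big).$$

In one iteration only $L$ can enter $I_U$, and only $U$ can enter $I_L$.

Suppose that $\beta_U$ lands on $l_U$. Then $U$ leaves $I_U$, so the first sum falls by at least $\pi(U)-\pi(L)\ge1$. The second sum could grow only if $U$ entered $I_L$, in which case $\beta_U$ has crossed its whole interval. But then $L$ leaves $I_L$, and the second sum falls too. The case where $\beta_L$ lands on $r_L$ is symmetric.

So $\Phi$ falls by at least $2N^2$ over the block. This is impossible, because $0\le\Phi\le N(N+1)<2N^2$. ∎

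**Proof of Theorem 1.** Let the phase consist of iterations $s,\dots,s'-1$, and write

$$v=\tilde\beta^{s'}-\tilde\beta^s,\qquad\beta^{s'}-\beta^s=v+\xi,\qquad Z=\textstyle\sum_iv_iX_i.$$

Then $\sum v_i=0$ and $\|\xi\|_1\le2E$. Moreover, $\xi$ vanishes at the indices that are not selected in the phase.

Let $-b$ be the midpoint of the two extrema in (2) at time $s$, and put $\gamma_i=\tilde G_i^s+b$ and $\delta'=\delta/2+E\le\delta$. At time $s$,

$$\gamma_i\le\delta'\ \ (i\in I_U),\qquad\gamma_i\ge-\delta'\ \ (i\in I_L). \tag{12}$$

By (5),

$$\gamma\cdot v+\tfrac12\|Z\|^2=\mathcal D(\tilde\beta^{s'})-\mathcal D(\tilde\beta^s)\le-\theta\delta\ell/8. \tag{13}$$

We first show that $\gamma$ is small wherever $\xi\ne0$. An iteration changes each $\tilde G_i$ by at most $2\mu$. The only index that can enter $I_U$ is $L$, and $\tilde G_L<\tilde G_U$ because $\Gamma>2E$. So $\max_{I_U}\tilde G$ grows by at most $2\mu$, and likewise $\min_{I_L}\tilde G$ falls by at most $2\mu$. Throughout the phase, therefore,

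$$-\delta'-2\ell\le\min_{I_L}\tilde G^t+b<\max_{I_U}\tilde G^t+b\le\delta'+2\ell. \tag{14}$$

The values of $\tilde G^t$ at the two selected indices lie between these extrema. Going back to time $s$, we get $|\gamma_i|\le\delta+4\ell$ for every index selected in the phase.

A multiplier that has increased since time $s$ belonged to $I_L$ at that time, and one that has decreased belonged to $I_U$. By (12) and (6), this gives $\gamma\cdot(v+\xi)\ge-16V\delta$. With (13) we obtain

$$\theta\delta\ell/8\le16V\delta+2E(\delta+4\ell).$$

Since $8E\le\theta\delta/16$, it follows that $\theta\ell\le256V+32E\le257V$.

Now let $\delta\le\tau$. Applying Proposition 2 to (12), we find $w$ and $b'$ with $\|w\|+|b'|\le H\delta$ such that $\gamma_i'=\gamma_i+w\cdot X_i+b'$ is nonpositive on $I_U$ and nonnegative on $I_L$. Thus $\gamma'\cdot(v+\xi)\ge0$, and

$$\gamma\cdot v+\tfrac12\|Z\|^2=\gamma'\cdot v-w\cdot Z+\tfrac12\|Z\|^2\ge-\gamma'\cdot\xi-\tfrac12H^2\delta^2. \tag{15}$$

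Combining this with (13),

$$\theta\delta\ell/8\le\tfrac12H^2\delta^2+2E(\delta+H\delta+4\ell),$$

and (A4) yields $\theta\ell\le9H^2\delta$.

Finally, let $E=0$. Then (14) gives $\Delta^t\le\delta+4\ell$. Inequality (15) also holds for $v=\beta^*-\beta^s$ and $\xi=0$, where it reads $\mathcal D^s-\mathcal D^*\le H^2\delta^2/2$. This bound persists because $\mathcal D$ decreases. ∎

## IV. THE SQUARE ROOT BARRIER

Condition (11) asks for twice as many digits in the arithmetic as in the tolerance. This is necessary.

**Theorem 6:** For every $p\ge24$ there is a linearly separable sample with $N=14$ and $V\le321$, whose kernel matrix is positive definite, has $K_{ii}\le1$ and consists of machine numbers, with the following property. For all $32<C\le\infty$ and $\epsilon\le\sqrt u/3$, floating point SMO with $\hat K=K$ never stops. This holds for the maximal violating pair and for the second order rule, with ties going to the first index.

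The idea is to let three pairs of patterns perform a long zigzag with steps of order $\sqrt u$. In exact arithmetic each round of the zigzag would lower the signed violation of a fourth pair, but after rounding it raises it. Eventually the fourth pair exchanges its two multipliers, in what [10] calls a shuffling iteration, and this reverses the zigzag.

**Proof.** We build a matrix with diagonal at most 2 and $|\mathcal D^*|\le160$, and take $C>16$. Halving $K$ and doubling $C$ then doubles $\mathcal D^*$ and all steps and multipliers. It leaves $g$ and the selections unchanged, and so gives the statement.

*The sample.* Choose $\kappa\in\{1,2\}$ so that $\sigma=\sqrt{\kappa u/128}$ is a power of two, and put $m=4\sigma/\kappa$. Then $\sigma\le2^{-15}$ and $m\sigma=u/32$. Let $A=\kappa A_0+\sigma A_1$, where

$$A_0=\begin{pmatrix}1&0&-\frac12&-\frac12\\0&0&0&0\\-\frac12&0&1&-\frac12\\-\frac12&0&-\frac12&1\end{pmatrix},\qquad A_1=\begin{pmatrix}0&-36&0&0\\-36&4&24&24\\0&24&0&24\\0&24&24&0\end{pmatrix}.$$

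The positive patterns are $1,\dots,5,1',\dots,4'$ and the negative ones are $1'',\dots,5''$, in this order. On the indices $1,\dots,4,1',\dots,4'$ the kernel matrix is

$$\begin{pmatrix}\frac74I&\frac74I-\frac12A\\[2pt]\frac74I-\frac12A&\frac74I\end{pmatrix}.$$

Up to symmetry, the other entries are zero except for the following, where $i=1,\dots,4$:

$$(K_{5i})=\tfrac\sigma{16}(2,-1,0,1),\qquad(K_{5i'})=\tfrac\sigma{16}(-20,9,24,23),\qquad K_{i''i''}=\tfrac14,$$

$$K_{55}=1+\tfrac7{64}-\tfrac\sigma{128},\qquad K_{55''}=1,\qquad K_{5''5''}=1+\tfrac1{64}.$$

All entries are multiples of $\sigma/128$. Every such multiple in $[-2,2]$ is a machine number, because $p\ge24$.

*Positive definiteness and margin.* The null space of $A_0$ has the orthonormal basis $(1,0,1,1)/\sqrt3$, $(0,1,0,0)$, and $A_0=\frac32I$ on its complement. In this basis the form $A_1$ has diagonal entries $16,4$ and off-diagonal entry $4\sqrt3$. Its least eigenvalue there is $10-\sqrt{84}>0.8$. Also $\|A_1\|\le88$. Splitting $x=x_0+x_1$ along the null space and its complement,

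$$x\cdot Ax\ge(\tfrac32-88\sigma)\|x_1\|^2-176\sigma\|x_0\|\|x_1\|+0.8\sigma\|x_0\|^2\ge\tfrac\sigma2\|x\|^2.$$

Here we used $176\sigma\|x_0\|\|x_1\|\le\|x_1\|^2+88^2\sigma^2\|x_0\|^2$ and $88^2\sigma<0.24$.

Subtract from $K$ the all-ones block on $\{5,5''\}$, and call the result $K^-$. In $K^-$ each negative pattern is orthogonal to all other patterns. Give coefficients $w_i/2-x_i$, $w_i/2+x_i$ and $z$ to the patterns $i$, $i'$ and $5$. The form of $K^-$ on the positive patterns becomes

$$w\cdot(\tfrac74I-\tfrac14A)w+x\cdot Ax+(\tfrac7{64}-\tfrac\sigma{128})z^2+2z(a\cdot w+a'\cdot x),$$

where $a=\frac\sigma{32}(-18,8,24,24)$ and $a'=\frac\sigma{16}(-22,10,24,22)$. The first three terms add up to at least $0.9\|w\|^2+\frac\sigma2\|x\|^2+0.1z^2$. Since $\|a\|^2/0.9+2\|a'\|^2/\sigma<0.1$, both $K^-$ and $K$ are positive definite.

For patterns with Gram matrix $K^-$, take $W=-\sum_j2X_{j''}/K^-_{j''j''}$ and $b=1$. Then $y_i(W\cdot X_i+b)=1$ for every pattern, and $\|W\|^2=320$. Passing to $K$ adds a new orthogonal unit vector to $X_5$ and $X_{5''}$, which leaves their products with this $W$ unchanged. So the sample is separable and $|\mathcal D^*|\le160$.

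*The first five iterations.* We follow the maximal violating pair. For $i=1,\dots,4$ in turn it selects $(U,L)=(i'',i)$, with $\Gamma=q=2$ and $\mu=1$, and leaves $g_i=g_{i''}=3/4$. Indeed, from the first step on, $g_5$ and all the $g_{j'}$ exceed $-1$. The unused indices among $1,\dots,4$ stay at $-1$, and the unused negative ones stay at $1$.

After these four steps,

$$g_5=-1+\sigma/8,\qquad(g_{i'}-\tfrac34)=\sigma(18,-8,-24,-24).$$

The fifth iteration selects $(5'',5)$, with $\Gamma=2-\sigma/8$, $q=1/8-\sigma/128$ and $\mu=16$. All operations so far are exact. Now $g=3/4$ at index 5 and at every negative index, and

$$g_i=\tfrac34+s_i,\qquad g_{i'}=\tfrac34-s_i\qquad(i=1,\dots,4), \tag{16}$$

with $s=(2\sigma,-\sigma,0,\sigma)$. Moreover $\beta_i=1$ and $\beta_{i'}=0$ for $i\le4$.

*The later steps.* Call $(U,L)=(i,i')$ a forward step on pair $i$, and $(i',i)$ a backward step. A forward step has $\Gamma=2s_i$ and $q=A_{ii}$. Before rounding, it adds $-\mu A_{ij}/2$ to $g_j$ and the opposite amount to $g_{j'}$.

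The machine numbers in $[1/2,1)$ are the multiples of $u$, so these increments are rounded to multiples of $u$. The forward steps that occur are listed below. Backward steps have the opposite increments.

| Pair | $\mu$ | Increment of $s$ before rounding | After rounding |
|---|---|---|---|
| 1 | $m$ | $(-2\sigma,\ \frac9{16}u,\ \sigma,\ \sigma)$ | $(-2\sigma,u,\sigma,\sigma)$ |
| 3 | $m$ | $(\sigma,\ -\frac38u,\ -2\sigma,\ \sigma-\frac38u)$ | $(\sigma,0,-2\sigma,\sigma)$ |
| 4 | $m$ | $(\sigma,\ -\frac38u,\ \sigma-\frac38u,\ -2\sigma)$ | $(\sigma,0,\sigma,-2\sigma)$ |
| 2 | $1$ | $(18\sigma,\ -2\sigma,\ -12\sigma,\ -12\sigma)$ | the same |
| 1 | $9m$ | $(-18\sigma,\ \frac{81}{16}u,\ 9\sigma,\ 9\sigma)$ | $(-18\sigma,5u,9\sigma,9\sigma)$ |

In these steps, the only inexact operation in (3)–(4) is the final addition to $g$. No halfway case occurs, so the form (16) is preserved.

The negative indices stay at $3/4$. A forward step on pair $i$ adds $\mu a_i'$ to $g_5$. For $i\ne2$ this is at most $\frac{198}{512}u$ in absolute value and is rounded away. For $i=2$ it is exactly $5\sigma/8$. The steps on pair 2 will alternate in direction, so $|g_5-3/4|\le5\sigma/8$ at all times.

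Consequently, while $\max|s_i|\ge2\sigma$, SMO selects the first pair with largest $|s_i|$, provided the multiplier to be decreased is positive. The step is forward if $s_i>0$ and backward if $s_i<0$.

*The cycle.* While $|s_2|<2\sigma$, a forward round on the pairs $4,3,1$ moves $(s_1,s_3,s_4)/\sigma$ through

$$(0,1,2)\to(1,2,0)\to(2,0,1)\to(0,1,2)$$

and raises $s_2$ by $u$ at its last step. A backward round on the pairs $3,4,1$ moves it through

$$(0,-2,-1)\to(-1,0,-2)\to(-2,-1,0)\to(0,-2,-1)$$

and lowers $s_2$ by $u$ at its last step.

From (16), one forward step on pair 1 and $\sigma/u-6$ forward rounds lead to $s=(0,-5u,\sigma,2\sigma)$. With $n=2\sigma/u+5$, the run continues as follows.

1) After $n$ forward rounds, $s=(0,2\sigma,\sigma,2\sigma)$.

2) Pair 2 wins the tie. Its forward step moves the unit multiplier from $2$ to $2'$ and gives $s=(18,0,-11,-10)\sigma$. A forward step of size $9m$ on pair 1 then gives $s=(0,5u,-2\sigma,-\sigma)$.

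3) After $n$ backward rounds, $s=(0,-2\sigma,-2\sigma,-\sigma)$.

4) Pair 2 again wins the tie. Its backward step returns the unit multiplier and gives $s=(-18,0,10,11)\sigma$. A backward step of size $9m$ on pair 1 then gives $s=(0,-5u,\sigma,2\sigma)$.

For $i=1,3,4$, once pair $i$ has made its first step we have $0<\beta_{i'}\le(3\sigma/u+9)m<1$ and $\beta_i=1-\beta_{i'}$. So these pairs are eligible when needed and are never clipped.

The backward steps cancel the forward ones. Hence $(\beta,g)$ returns to the same value every $6n+4$ iterations. The gap is always at least $4\sigma\ge\sqrt{u/8}>\sqrt u/3$, so the algorithm never stops.

*The second order rule.* It chooses the same $L$, and we check that it chooses the same $U$. In the first four iterations the unused indices among $1'',\dots,4''$ tie with score $\Gamma^2/q=2$, and all others score below $1.6$. In the fifth, $5''$ scores above 31 and all others below 4.

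Afterwards the other member of the pair of $L$ has the largest violation and $q\le2$. The indices $1'',\dots,4''$ have half that violation and $q=2$, and every other index has $q\ge5/2$. These margins far exceed the rounding errors, so the run is the same. ∎

In the cycle the gap never falls below $2^{-13}$ for $p=24$, or below $2^{-28}$ for $p=53$. This gives the tolerances quoted in the Introduction.

The loop depends on errors that accumulate over many iterations, and the accumulation can be prevented. Let $C$ be finite, and let $h\le2uC$ be the unit in its last place. Then $C$ is a multiple of $h$, and all multiples of $h$ in $[-C,C]$ are machine numbers. *Refreshed SMO* makes two changes:

1) The quotient in (3) is rounded down to a multiple of $h$.

2) After every $N$-th iteration, $g$ is recomputed as $\hat K\beta-y$.

On average this costs at most one more kernel column and $O(N)$ more operations per iteration.

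**Theorem 7:** There is an absolute constant $c>0$ with the following property. If $C<\infty$, $0<\epsilon\le1$ and $\nu V+u(NV+C)\le c\theta\epsilon$, then refreshed SMO, with any rule of constant $\theta$, stops within $T(\epsilon)$ iterations. Its output is $\epsilon$-correct and exactly feasible.

**Proof.** We repeat the induction in Theorem 5. All steps and multipliers are multiples of $h$, so $\beta^t=\tilde\beta^t$. This gives (A1) and exact feasibility.

The upper bound in (A3) is proved as before. An iteration that is not clipped has $\mu\ge(1-u)^2\Gamma/5-h\ge\Gamma/8$. Proposition 1 then bounds $\|\beta\|_1$ and all steps, including the current one, by $8V$.

A computed inner product $\sum a_ib_i$ of $N$ terms has error $O(Nu\sum|a_ib_i|)$ when $Nu\le1/2$ [21]. So a recomputation leaves an error $O(NuV)$ in $g$. Each of the at most $N$ later updates adds $O(uV)$, and replacing $\hat K$ by $K$ adds at most $8\nu V$. The total is at most $E$, which proves (A2). The conclusion follows as in Theorem 5. ∎

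## V. DISCUSSION AND CONCLUSIONS

The linear convergence found in [10] for hard-margin SMO holds for every penalty, with a rate independent of $C$. On a fixed problem it persists in floating point arithmetic down to tolerances of order $\nu+u\log(1/u)$.

If one asks for a guarantee valid for all kernel matrices with bounded $N$ and $V$, the maximal violating pair needs a tolerance of exact order $\sqrt u$, even for separable samples with a large margin. Errors in the stored kernel enter only linearly. This supports the practice, followed in LIBSVM, of caching kernel values in single precision while keeping the gradient in double precision. When only one precision is available and $C$ is finite, refreshed SMO restores a threshold of order $u$.

Our numerical constants are crude, and $1/\tau$ and $H$ can be very large. We have shown that the exponent of $u$ in (11) is sharp, but not the dependence on $N$ and $V$. For the second order rule the upper bounds involve the least distance $d$, which tends to zero with $u$ in our example, so its worst-case threshold could exceed $\sqrt u$. Shrinking heuristics are not covered by the analysis.
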